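# The Regret–Inference Frontier of Kernel Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a contextual bandit must pay for a confidence set of a given size, when each arm follows a single-index or multi-index model with a link in the RKHS of a smooth kernel. One deterministic policy is optimal for all inferential targets at once. Given a budget $Q$, its confidence sets match, at every instance, the lower bound for all policies with horizon $T/\Lambda$ and regret $Q/\Lambda$, including policies designed for that instance and target. For analytic kernels, $\Lambda$ is polylogarithmic, and the policy has regret $\widetilde O(Q+\sqrt T)$ at every instance and $\widetilde O(Q)$ at generic instances. We then compute the frontier. Its exponent solves an obstacle problem for plurisubharmonic functions, in which the kernel fixes the domain and the reward gaps fix the obstacle. For the Gaussian kernel, polylogarithmic regret is compatible with uniform bands of width $T^{-1/2+o(1)}$. For kernels analytic in a strip, spending regret improves the exponent only above a sharp threshold. For non-analytic kernels, the classical inverse-square-root law returns.

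## 1 Introduction

A contextual bandit observes a covariate, chooses an action, and sees the reward of that action only. In clinical trials and online experiments the data must also support confidence statements about every action. The two purposes conflict, because a policy with small regret rarely plays an action where it is inferior.

Arya, Bhattacharjee and Sriperumbudur [1] pursue both purposes in a model where each arm has its own index and its own link in a reproducing kernel Hilbert space (RKHS). They combine $\epsilon$-greedy exploration with inverse-propensity weighting. Their intervals have length of order $(T\epsilon_T)^{-1/2}$, while exploration costs order $T\epsilon_T$ in regret. They leave open uniform and sequentially valid bands, multi-index rewards, and exploration rules designed for inference. Behind these lies one question: *what is the smallest confidence set compatible with a given regret, and which policy delivers it?*

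Work on single-index bandits has mostly concerned regret. Polynomial rates are obtained in [2, 3, 4], and logarithmic regret for a shared monotone link in [5].

A second literature studies the trade-off itself. Simchi-Levi and Wang [6] show, without covariates, that estimation error is at best of order $R_T^{-1/2}$, where $R_T$ is the regret. Duan et al. [7] show that covariate diversity removes the conflict in linear models. The closest work is that of Ma, Cai and Wei [8]. They prove a general lower bound for non-contextual bandits and attain it, up to constants, in finite-armed, linear and Hölder models. They note that their bound does not imply attainability for general reward classes. It also uses perturbations that vanish at optimal actions. Here an arm can be optimal on an open set of covariates, and an analytic perturbation vanishing there is zero.

A third literature treats extrapolation from a fixed design. Harmonic measure is the classical exponent for analytic continuation [9, 10], and it governs treatment-effect estimation without overlap [11]. See [12] for instance-optimal kernel estimation without overlap. In our problem the design is chosen, and its cost depends on the unknown rewards.

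### Contributions

- **One policy for all targets.** We prove matching upper and lower bounds at every instance, for every covariate distribution, and for every linear or nonlinear target (Theorems 1 and 2). No overlap, score function, monotonicity or identifiability is assumed.
- **The exact frontier.** For analytic kernels we find the optimal exponent for reward values, uniform bands, arm averages and indices of every arm that is optimal with positive probability (Theorem 3).
- **Three regimes.** Depending on the kernel, inference is free, has a sharp regret threshold, or obeys the law of [6] (Corollary 1 and Proposition 2).
- **Finite-time regret.** For analytic kernels the policy respects its budget up to logarithms. This holds at every instance if $Q\ge\sqrt T$, and at generic instances for all $Q\ge1$ (Theorem 4).

**Notation.** The closed unit balls of $\mathbb R^d$ and $\mathbb R^k$ are $\mathcal X$ and $\mathcal U$. We write $\mathbb D_\tau=\{z\in\mathbb C^k:\|\operatorname{Im}z\|<\tau\}$ and abbreviate plurisubharmonic to psh. For $k=1$, psh means subharmonic. Constants $c,C>0$ may depend on the dimensions, number of arms, noise level, kernel and instance, but not on $T$ or $Q$.

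## 2 Problem Setup

At time $t$ the learner sees $X_t$, selects $a_t\in\{1,\dots,L\}$, and observes

$$Y_t=m_{a_t}(X_t)+\varepsilon_t,\qquad m_i(x)=f_i(\beta_i^\top x).$$

Here $\beta_i\in\mathbb R^{d\times k}$ has orthonormal columns. The case $k=1$ is the reward model of [1], and $k=d$ is the ordinary kernel contextual bandit.

**Assumption 1 (Model).**

- **(M1) Covariates.** The $X_t$ are i.i.d. with an arbitrary law $P_X$ on $\mathcal X$.
- **(M2) Noise.** Each $\varepsilon_t$ is $N(0,\sigma^2)$, independent of the past and of $(X_t,a_t)$. The value $\sigma>0$ is known.
- **(M3) RKHS.** We have $\|f_i\|_K\le1$, where $K(u,u')=\int e^{\mathrm i\xi^\top(u-u')}\widehat K(\xi)\,d\xi$. The function $\widehat K$ is a positive, continuous, radial probability density with all moments finite, and the following limit exists:
$$\tau=\lim_{\|\xi\|\to\infty}\frac{-\log\widehat K(\xi)}{2\|\xi\|}\in[0,\infty].$$

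Let $\Theta$ be the set of all such $\theta=(\beta_i,f_i)_{i\le L}$, and let $\mathcal M$ be the class of possible mean rewards of one arm. It is a compact set of continuous functions bounded by one. The gaps and the regret are

$$\Delta_i(x)=\max_jm_j(x)-m_i(x),\qquad R_T=\sum_{t\le T}\Delta_{a_t}(X_t).$$

Assumption 1 holds throughout. The next conditions are used only where stated.

**Assumption 2 (Regularity).**

- **(A1) Density.** $P_X$ has a density bounded away from zero and infinity on $\mathcal X$.
- **(A2) Transversality.** Whenever arm $i$ is optimal at $x\in\mathcal X$, some unit vector $e$ satisfies $e^\top\nabla(m_i-m_j)(x)>0$ for every other arm $j$ optimal at $x$. If $\|x\|=1$, it also satisfies $e^\top x<0$.

**Remark 1.** (i) If $\tau>0$, the links extend holomorphically to $\mathbb D_\tau$, and we call the kernel analytic. The Gaussian kernel, used in the experiments of [1], has $\tau=\infty$. The Cauchy kernel $1/(1+(u-u')^2)$ has $\tau=1/2$. (ii) Condition (A2) is generic (Lemma 5). (iii) Our upper bounds need only sub-Gaussian noise.

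A *target* is any map $\psi$ from $\Theta$ to a metric space. Examples are a value $m_i(x)$, the function $m_i$ in the supremum norm, and the index projection $\beta_i\beta_i^\top$. A confidence set is *honest* at level $1-\alpha$ if it contains $\psi(\theta)$ with probability at least $1-\alpha$ under every $\theta\in\Theta$.

Section 3 gives the policy and Section 4 its optimality for inference. Section 5 computes the frontier, and Section 6 bounds the regret. The Supplement contains all proofs.

## 3 Algorithm

Fix a horizon $T\ge2$ and a budget $Q\ge1$. Let $H_T$ be the logarithm of the supremum-norm covering number of $\mathcal M$ at radius $2/T$. Put

$$b=10+24\sigma^2\{H_T+\log(2LT)\},\qquad \|h\|_{i,t}^2=\sum_{r\le t:\,a_r=i}h(X_r)^2.$$

Let $\widehat m_{i,t}$ be a least squares fit over $\mathcal M$ to the data of arm $i$ up to time $t$, and define

$$\mathcal C_{i,t}=\{m\in\mathcal M:\|m-\widehat m_{i,t}\|_{i,t}^2\le b\}.$$

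Write $m^-_{i,t}(x)$ and $m^+_{i,t}(x)$ for the smallest and largest values of $m(x)$ over $\mathcal C_{i,t}$. The width of this band is $w_{i,t}=m^+_{i,t}-m^-_{i,t}$. The information offered by one more observation is measured by

$$s_{i,t}^2(x)=\sup_{h\in\mathcal M-\mathcal M}\frac{h(x)^2}{4+\|h\|_{i,t}^2}\in[0,1].$$

**Algorithm 1: K-PIE (Kernelized Priced-Information Exploration).** For $t=1,\dots,T$:

1. Observe $x=X_t$, and compute the gap lower bounds $\Delta^-_i(x)=\max_jm^-_{j,t-1}(x)-m^+_{i,t-1}(x)$.
2. Call arm $i$ *affordable* if $\Delta_i^-(x)\le Q\,s_{i,t-1}^2(x)$.
3. Play the affordable arm with the largest $s_{i,t-1}(x)$, breaking ties by the smallest label.

An arm maximizing $m^-_{j,t-1}(x)$ is always affordable. The budget $Q$ acts as the price, in regret, that the policy will pay for a unit of information.

The confidence sets follow Russo and Van Roy [13], and $s^2$ is the sensitivity underlying the generalized eluder dimension [14]. Playing the most uncertain plausible arm is a familiar elimination device; compare [15]. Balancing a variance against a gap also underlies the log-determinant barrier of [16]. Our contribution is the optimality of the resulting design.

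## 4 Estimation and Inference for Arbitrary Targets

Fix $\theta$. For real $T,Q>0$, the information about a perturbation $h$ of arm $i$ that regret $Q$ can buy is

$$I_i(h;T,Q)=\sup\Big\{T\,\mathbb E[q(X)h(X)^2]:\ q:\mathcal X\to[0,1],\ \ T\,\mathbb E[q(X)\Delta_i(X)]\le Q\Big\}.$$

The function $q$ may depend on both $\theta$ and $h$. For every $c>0$,

$$I_i(h;cT,cQ)=c\,I_i(h;T,Q).\tag{1}$$

In the spirit of Donoho and Liu [17], define the modulus

$$\omega_\psi(T,Q)=\sup\Big\{\operatorname{dist}(\psi(\theta'),\psi(\theta)):\ \theta'\in\Theta,\ \sum_iI_i(m_i'-m_i;T,Q)\le\sigma^2/4\Big\}.$$

**Theorem 1 (Lower bound).** *Consider any policy that runs for at most $T$ rounds and has expected regret at most $Q$ at $\theta$. Every honest level $1-\alpha$ confidence set $\widehat C$ for $\psi$ satisfies*

$$\mathbb P_\theta\{\operatorname{diam}\widehat C\ge\omega_\psi(T,Q)\}\ge3/4-2\alpha.$$

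To state the matching upper bound, let $\mathcal C_t=\{\theta'\in\Theta:m_i'\in\mathcal C_{i,t}\text{ for all }i\}$ and set

$$\Gamma_T=\sup_{x_1,\dots,x_T}\sum_{t\le T}\ \sup_{h\in\mathcal M-\mathcal M}\frac{h(x_t)^2}{4+\sum_{r<t}h(x_r)^2},$$

$$A=4+4b,\qquad D=A(1+2L\Gamma_T+2\log T),\qquad\Lambda=4LD/\sigma^2.$$

**Theorem 2 (One policy for all targets).** *Run K-PIE at any $\theta\in\Theta$. With probability at least $1-2/T$, the following hold for all $1\le t\le T$ simultaneously.*

1. *$\theta\in\mathcal C_t$.*
2. *$I_i(m-m_i;t,Q)\le D$ for every arm $i$ and every $m\in\mathcal C_{i,t}$.*
3. *For every target $\psi$,*
$$\operatorname{diam}\psi(\mathcal C_t)\le2\,\omega_\psi(t/\Lambda,\,Q/\Lambda).$$

The target and the stopping time may therefore be chosen after seeing the data. Knowing the instance and the target in advance saves at most a factor $\Lambda$ in horizon and budget.

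To bound this factor, let $n_T$ be the least integer $n\ge\log T$ such that every $f$ with $\|f\|_K\le1$ is within $1/T$ on $\mathcal U$ of a polynomial of degree at most $n$.

**Proposition 1.** *We have $n_T=T^{o(1)}$, and $n_T=O(\log T)$ if $\tau>0$. For large $T$, each of $H_T,\Gamma_T,A,D,\Lambda$ is at most $n_T^C$.*

**Key steps of the proof.**

(i) At every round, each arm is either too expensive or less informative than the arm played.

(ii) Averaging this alternative over rounds gives
$$w_{i,t}(x)^2\le A\Big\{\frac{\Delta_i(x)}Q+\frac{Z(x)}t\Big\},\qquad\int Z\,dP_X\le2L\Gamma_T+2\log T,\tag{2}$$
for a random function $Z\ge0$.

(iii) Integrating (2) against any design of cost at most $Q$ bounds its information by $D$.

**Remark 2.** (i) Theorems 1, 2 and 4(i) hold, with the same proofs, for any compact class $\mathcal M$ of continuous functions bounded by one. (ii) If the gaps of a fixed $\theta$ replace $\Delta_i^-$ in Algorithm 1, then Theorem 2 still holds at $\theta$, and the regret there is at most $L\Gamma_TQ$. Thus $\omega_\psi$ describes the frontier at every instance and budget. Section 6 accounts for the cost of learning the gaps.

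## 5 Inference for the Link Function and the Index Parameter

### 5.1 The exact exponent

Suppose that $\tau>0$ and (A1) holds. Fix an arm $i$ and a budget $Q=T^\rho$ with $0\le\rho<1$.

For $\|u\|<1$, let $p(u,\delta)$ be the fraction of the fibre $\{x\in\mathcal X:\beta_i^\top x=u\}$ on which $\Delta_i\le\delta$, measured by $(d-k)$-dimensional volume. Define

$$\lambda(u)=\lim_{\delta\downarrow0}\frac{\log p(u,\delta)}{\log\delta}\in[0,\infty],\qquad\kappa_\rho(u)=\rho+\frac{1-\rho}{1+\lambda(u)}.$$

Lemma 2 shows that the limit exists, and that the budget buys about $T^{\kappa_\rho(u)}$ observations near almost every index value $u$. This exponent is $1$ if the arm is optimal on a positive fraction of the fibre. It is $\rho$ if the arm is inferior on the whole fibre. Near-ties give intermediate values.

The kernel transfers information between index values. The combined effect is described by the obstacle problem

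$$v_\rho(u)=\inf\big\{-\varphi(u):\ \varphi\text{ psh on }\mathbb D_\tau,\ \ \varphi\le0,\ \ \varphi\le-\kappa_\rho\text{ a.e. on }\mathcal U\big\}.\tag{3}$$

We call the functions $\varphi$ in (3) *admissible*. The constant $-1$ is admissible, so $v_\rho\le1$.

**Theorem 3 (The frontier).** *Assume $\tau>0$ and (A1). Suppose that $0<\|f_i\|_K<1$ and that arm $i$ is optimal with positive probability. For every positive sequence $c_T=T^{o(1)}$,*

$$\omega_\psi(c_TT,\,c_TT^\rho)=T^{-e_\psi+o(1)},$$

*with the following exponents.*

| Target $\psi$ | Exponent $e_\psi$ |
|---|---|
| $f_i(\beta_i^\top x)$, for almost every $x$ | $v_\rho(\beta_i^\top x)/2$ |
| $m_i$ in the supremum norm | $\inf_{\mathcal U}v_\rho/2$ |
| $\mathbb E\,m_i(X)$, with $P_X$ known | $\inf_{\mathcal U}v_\rho/2$ |
| $\beta_i\beta_i^\top$, when $k<d$ | $1/2$ |

By Theorem 2 and Proposition 1, K-PIE attains all these exponents together. By Theorem 1, no policy with regret $T^{\rho+o(1)}$ improves any of them. In particular, the average reward of an arm has the same exponent as its entire reward function.

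### 5.2 Three regimes

Let $E=\{\beta_i^\top x:x\in\mathcal X,\ \Delta_i(x)=0\}$ be the set of index values at which arm $i$ is sometimes optimal.

**Corollary 1.** *Assume the conditions of Theorem 3.*

*(i) If $\tau=\infty$, then $v_\rho\equiv1$ for every $\rho$.*

*(ii) Suppose that $0<\tau<\infty$, (A2) holds, and $E\ne\mathcal U$. Then $\rho_*:=\inf_{\mathcal U}v_0$ lies in $(0,1)$, and*

$$v_\rho=v_0\ \text{ for }\rho\le\rho_*,\qquad\inf_{\mathcal U}v_\rho=\max\{\rho,\rho_*\}\ \text{ for all }\rho.$$

*(iii) In case (ii), let $k=1$ and $E=[u_0-\ell,u_0+\ell]$. Put $\mathsf t(r)=\tanh(\pi r/2\tau)$. For $u\in\mathcal U\setminus E$,*

$$v_0(u)=\frac{J(|u-u_0|)}{J(\ell)},\qquad J(r)=\int_{\mathsf t(r)}^1\frac{dy}{\sqrt{(y^2-\mathsf t(\ell)^2)(1-y^2)}}.$$

**Proposition 2 (Non-analytic kernels).** *Assume $\tau=0$, (A1) and $\|f_i\|_K<1$. If $\beta_i^\top x\notin E$ and $\psi=m_i(x)$, then $\omega_\psi(c_TT,c_TT^\rho)=T^{-\rho/2+o(1)}$. The lower bound does not need the moment condition in (M3), so it also covers Matérn kernels.*

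**Example.** Take two arms with orthogonal single indices and the same link, whose derivative is positive on $[-1,1]$. Then (A2) holds and $E=[-1/\sqrt2,1]$. For the Cauchy kernel, part (iii) gives $\rho_*\approx0.26$. Polylogarithmic regret already yields a uniform band of width about $T^{-0.13}$. Regret up to $T^{\rho_*}$ does not improve this exponent. Beyond the threshold the optimal width is $T^{-\rho/2+o(1)}$.

### 5.3 Comparison with inverse-propensity intervals

With $\epsilon_t=t^{\rho-1}$ and $\rho>0$, the intervals of [1] have length of order $T^{-\rho/2}$, at an exploration cost of order $T^\rho$. Proposition 2 shows that this exponent cannot be improved outside $E$ for non-analytic kernels.

For the Gaussian kernel it is far from optimal. Suppose that Assumption 2 holds and every arm meets the conditions of Theorem 3. Then K-PIE with $Q=1$ has polylogarithmic regret, and its bands have width $T^{-1/2+o(1)}$ on all of $\mathcal X$ for every arm. Obtaining that width from the intervals of [1] costs regret $T^{1-o(1)}$.

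## 6 Finite-time Regret Analysis

Let $a_t^*$ be an optimal arm at $X_t$, and put $W_t=w_{a_t,t-1}(X_t)+w_{a_t^*,t-1}(X_t)$.

**Proposition 3 (Regret decomposition).** *On the event of Theorem 2, for every $\delta>0$,*

$$R_T\le\Big(2Q+\frac{16A}\delta\Big)L\Gamma_T+\sum_{t\le T}\Delta_{a_t}(X_t)\,\mathbf 1\{\Delta_{a_t}(X_t)\le\min(\delta,2W_t)\}.$$

**Theorem 4 (Regret of K-PIE).**

*(i) At every instance, $\mathbb ER_T\le2L\Gamma_TQ+8\sqrt{AL\Gamma_TT}+4$.*

*(ii) Under (A1) and (A2), $\mathbb ER_T\le n_T^C\,Q$ for all large $T$ and all $Q\ge1$. If also $\tau>0$, then $\mathbb ER_T\le Q(\log T)^C$.*

Part (ii) uses the inference theorem. The optimal policy has zero regret, so Theorem 2 makes each band narrow in mean square where its arm is optimal. Polynomial inequalities carry this precision slightly across the decision boundary. A margin argument, as in the linear case [18], then finishes the proof.

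## 7 Conclusion

For smooth kernels, one exploration rule serves every inferential target, and for analytic kernels the price of inference is given by (3). The bands are uniform in the covariate, valid at all times up to the horizon, and available for multi-index rewards.

The results are statistical. The least squares problems are non-convex, and we do not give an efficient implementation. The dimension is fixed, and the powers of $n_T$ depend on it. The extrapolated bands also rely on the kernel being correctly specified: Proposition 2 shows what honesty over a rougher class costs, even when the true link is analytic. Finally, when (A2) fails and $Q<\sqrt T$, we have not determined the least regret needed to learn the gaps.

# Supplement

Every $f$ in the RKHS $\mathcal H_K$ has the representation

$$f(u)=\int e^{\mathrm i\xi^\top u}F(\xi)\widehat K(\xi)\,d\xi,\qquad\|f\|_K^2=\int|F|^2\widehat K.\tag{4}$$

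By Cauchy–Schwarz, the derivatives of each order are uniformly bounded over a ball of $\mathcal H_K$. If $\tau>0$, the holomorphic extensions are uniformly bounded on $\mathbb D_{\tau'}$ for each $\tau'<\tau$. Also, $f$ vanishes at infinity, and its norm is invariant under orthogonal maps.

## A Proofs of Section 4

**Proof of Theorem 1.** Put $q_i(x)=T^{-1}\sum_t\mathbb P_\theta(a_t=i\mid X_t=x)$, summing over the rounds played. The regret constraint makes $q_i$ feasible in the definition of $I_i$. For $\theta'$ feasible in $\omega_\psi$, the chain rule gives

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\frac T{2\sigma^2}\sum_i\mathbb E\big[q_i(X)(m_i'-m_i)(X)^2\big]\le\frac18.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. So, under $\theta$, the set $\widehat C$ contains both $\psi(\theta)$ and $\psi(\theta')$ with probability at least $3/4-2\alpha$. Let their distance increase to the supremum. ∎

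**Lemma 1.** *Under any policy, with probability at least $1-1/T$, we have $m_i\in\mathcal C_{i,t}$ for all $i$ and all $t\le T$.*

*Proof.* Put $\ell=H_T+\log(2LT)$, and write $\langle\varepsilon,h\rangle=\sum_{r\le t:a_r=i}\varepsilon_rh(X_r)$. For fixed $h$, the process

$$\exp\big\{\langle\varepsilon,h\rangle/(4\sigma^2)-\|h\|_{i,t}^2/(32\sigma^2)\big\}$$

is a supermartingale. Apply Ville's inequality to each $h^\circ=m^\circ-m_i$, with $m^\circ$ in a minimal $2/T$-net. With probability at least $1-1/(2T)$, for all $i,t,m^\circ$,

$$\langle\varepsilon,h^\circ\rangle\le\|h^\circ\|_{i,t}^2/8+4\sigma^2\ell.$$

Also $\max_t|\varepsilon_t|\le2\sigma\sqrt\ell$ with probability at least $1-1/(2T)$.

Let $h=\widehat m_{i,t}-m_i$, and choose $h^\circ$ within $2/T$ of it. Then $\|h^\circ\|_{i,t}^2\le2\|h\|_{i,t}^2+8/T$. The least squares property gives

$$\|h\|_{i,t}^2\le2\langle\varepsilon,h\rangle\le\tfrac12\|h\|_{i,t}^2+2/T+8\sigma^2\ell+8\sigma\sqrt\ell.$$

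Hence $\|h\|_{i,t}^2\le10+24\sigma^2\ell=b$. ∎

**Proof of Theorem 2.** Let $a_r(x)$ be the arm that K-PIE would play at round $r$ on seeing $x$. Put

$$z_r(x)=s^2_{a_r(x),r-1}(x),\qquad Z=\sum_{r\le T}z_r.$$

Applying the definition of $\Gamma_T$ to each arm gives

$$\sum_{r\le T}z_r(X_r)\le L\Gamma_T.\tag{5}$$

The function $z_r$ is determined by the past, and $e^{-z}\le1-z/2$ on $[0,1]$. Therefore $\exp\{\frac12\int Z\,dP_X-\sum_rz_r(X_r)\}$ has expectation at most one. By Markov's inequality and (5), with probability at least $1-1/T$,

$$\int Z\,dP_X\le2L\Gamma_T+2\log T.$$

Work on this event and that of Lemma 1. Then part 1 holds, and $\Delta_i^-\le\Delta_i$ at every round.

Fix $i,r,x$. If arm $i$ is affordable, then $s^2_{i,r-1}(x)\le z_r(x)$. Otherwise $Qs^2_{i,r-1}(x)<\Delta_i(x)$. In both cases,

$$s^2_{i,r-1}(x)\le\Delta_i(x)/Q+z_r(x).$$

Since $s_{i,t}$ is non-increasing in $t$, averaging over $r\le t$ gives $s_{i,t}^2\le\Delta_i/Q+Z/t$. Two members of $\mathcal C_{i,t}$ are at squared empirical distance at most $4b$, so

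$$w_{i,t}^2\le A\,s_{i,t}^2.\tag{6}$$

This proves (2). For $m\in\mathcal C_{i,t}$ and any $q$ with values in $[0,1]$ and $t\int q\Delta_i\,dP_X\le Q$,

$$t\int q\,(m-m_i)^2dP_X\le A\Big(1+\int Z\,dP_X\Big)\le D.$$

This is part 2. By (1), each $\theta'\in\mathcal C_t$ satisfies $\sum_iI_i(m_i'-m_i;t/\Lambda,Q/\Lambda)\le LD/\Lambda=\sigma^2/4$. The triangle inequality gives part 3. ∎

**Proof of Proposition 1.** In (4), discard the frequencies $\|\xi\|>n/(2e)$ and replace the exponential by its Taylor polynomial of degree $n-1$. For $\|f\|_K\le1$, the error on $\mathcal U$ is at most

$$2^{-n}+\Big(\int_{\|\xi\|>n/(2e)}\widehat K\Big)^{1/2}.$$

This decays faster than any power of $n$, and exponentially if $\tau>0$. The claims about $n_T$ follow.

Let $V$ be the space of polynomials of degree at most $n_T$ on $\mathcal X$. Its dimension is $N\le(n_T+1)^d$. Every $m\in\mathcal M$ is within $1/T$ of the ball of radius two in $(V,\|\cdot\|_\infty)$. The volume bound for nets gives $H_T\le N\log(1+4T)$.

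Choose an Auerbach basis $\phi=(\phi_1,\dots,\phi_N)$ of $V$. Thus $\|\phi_j\|_\infty=1$, and the coefficients of any $P\in V$ are bounded by $\|P\|_\infty$. Each $h\in\mathcal M-\mathcal M$ is within $2/T$ of some $y^\top\phi$ with $\|y\|^2\le9N$. With $G_t=I/(9N)+\sum_{r\le t}\phi(x_r)\phi(x_r)^\top$, we have

$$y^\top G_{t-1}y\le2\Big(4+\sum_{r<t}h(x_r)^2\Big).$$

By Cauchy–Schwarz, the $t$-th summand in $\Gamma_T$ is at most $4\min\{1,\phi(x_t)^\top G_{t-1}^{-1}\phi(x_t)\}+2/T^2$. The minimum is at most $2\log(\det G_t/\det G_{t-1})$. Summing, and bounding the determinant by the trace, yields

$$\Gamma_T\le8N\log(1+9NT)+1.$$

The remaining bounds follow from $n_T\ge\log T$. ∎

## B Proofs and Auxiliary Results of Section 5

We use the following known results.

- **(F1) Bedford–Taylor and Josefson** (see [19]). The supremum of a sequence of psh functions, locally uniformly bounded above, has a psh upper regularization. The two agree off a pluripolar set. A countable union of locally pluripolar sets lies in $\{\chi=-\infty\}$ for some psh $\chi\not\equiv-\infty$ on $\mathbb C^k$. Such a set meets $\mathbb R^k$ in a Lebesgue null set.
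- **(F2) Ohsawa–Takegoshi** [20, 21]. Let $\Omega$ be a bounded pseudoconvex domain. If $\phi$ is psh and $\phi(z_0)>-\infty$, there is a holomorphic $F$ with $F(z_0)=1$ and $\int_\Omega|F|^2e^{-\phi}\le C_\Omega e^{-\phi(z_0)}$.
- **(F3) Paley–Wiener** [22, Chapter III]. If $g$ is holomorphic on $\mathbb D_{\tau'}$ and $\int|g(u+\mathrm iy)|^2du\le M$ for all $\|y\|<\tau'$, then $\int|\widehat g(\xi)|^2e^{-2y^\top\xi}d\xi\le CM$ for these $y$.
- **(F4) Tameness** [23, 24]. Fibre volumes of a bounded, globally subanalytic family are definable in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal and has analytic cell decomposition.
- **(F5) Gagliardo–Nirenberg.** Suppose a family of functions on a ball $O$ has uniformly bounded derivatives of each order. For every $\eta\in(0,1)$, its members satisfy $\sup_O(|h|+\|\nabla h\|)\le C_\eta\|h\|_{L^1(O)}^{1-\eta}$.

For $\tau'<\infty$, the map $z\mapsto(\tanh(\pi z_j/4\tau'))_j$ sends the convex domain $\mathbb D_{\tau'}$ biholomorphically onto a bounded domain. Pulling back $F$ and multiplying by the Jacobian shows that (F2) holds on $\mathbb D_{\tau'}$, with a constant depending on $z_0$. The same map shows that $\chi$ in (F1) can be chosen non-positive on $\mathbb D_{\tau'}$.

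We drop the arm label, put $U=\beta^\top X$, and abbreviate $I(h)=I_i(h;T,T^\rho)$. A design $q$ is *feasible* if $0\le q\le1$ and $T\,\mathbb E[q\Delta]\le T^\rho$.

**Lemma 2 (What the budget buys).** *Assume $\tau>0$ and (A1). The limit $\lambda(u)$ exists. There is a closed pluripolar set $\mathcal N\subset\mathcal U$, containing $\partial\mathcal U$, off which $\kappa_\rho$ is continuous. For $u_0\in\mathcal U\setminus\mathcal N$ and fixed $\gamma$, the following hold for every small enough ball $O$ about $u_0$ and all large $T$.*

*(a) If $\gamma<\kappa_\rho(u_0)$, then $I(g\circ\beta^\top)\ge cT^\gamma\int_Og^2$ for all $g$.*

*(b) If $\gamma>\kappa_\rho(u_0)$, then $T\,\mathbb E[q(X)\mathbf 1\{U\in O\}]\le CT^\gamma$ for all feasible $q$.*

*Proof.* The gap is a maximum of analytic functions on a compact ball, so it is globally subanalytic. By (F4), the function

$$F(u,\delta)=\frac1{1+\log p(u,\delta)/\log\delta}\in[0,1],\qquad0<\delta<1,$$

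is definable, where $F=0$ when $p=0$. By o-minimality it has a limit $F(u,0)$ as $\delta\downarrow0$.

Take a cell decomposition on whose cells $F$ is continuous. Above each open cell of index values, $F$ is continuous on a band $0<\delta<\zeta(u)$, with $\zeta$ continuous and positive. Its cluster set at $(u,0)$ is therefore an interval. The graph over the band has dimension $k+1$, so its frontier has dimension at most $k$. Hence the cluster interval is a single point, except on a definable set of $u$ of dimension below $k$.

Let $\mathcal N$ be the closure of the union of these exceptional sets, the non-open cells, and $\partial\mathcal U$. It is a finite union of real-analytic manifolds of dimension below $k$. Each lies locally in a proper complex-analytic set, so $\mathcal N$ is pluripolar. For $u\notin\mathcal N$, the function $F$ is jointly continuous at $(u,0)$.

If $\gamma\le\rho$, the design $q\equiv T^{\rho-1}/2$ proves (a). Otherwise set $\delta=T^{\rho-\gamma}$ and $y=(\gamma-\rho)/(1-\rho)$. Note that $\delta p=\delta^{1/F}$ and $\delta^{1/y}=T^{\rho-1}$.

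In case (a), $F(u,\delta)\ge y$ on $O$ for large $T$, so $p(u,\delta)\ge T^{\gamma-1}$. Take

$$q(x)=c\,\frac{T^{\gamma-1}}{p(\beta^\top x,\delta)}\mathbf 1\{\beta^\top x\in O,\ \Delta(x)\le\delta\}.$$

By (A1), its cost is at most $CcT^\gamma\delta$, so it is feasible for small $c$. Its information is at least $c'T^\gamma\int_Og^2$.

In case (b), $F(u,\delta)\le y$ on $O$, so $p(u,\delta)\le T^{\gamma-1}$. Thus

$$T\,\mathbb E[q\mathbf 1\{U\in O\}]\le T\,\mathbb P(U\in O,\Delta\le\delta)+T^\rho/\delta\le CT^\gamma.\qquad∎$$

**Lemma 3.** *Let $\varphi\le0$ be psh on $\mathbb D_\tau$. If $\varphi\le-\gamma$ almost everywhere on a real ball, then $\varphi\le-\gamma$ everywhere on its closure.*

*Proof.* Let $u$ be an interior point. By polar coordinates, the bound holds almost everywhere near $u$ on some real line through $u$. Restrict $\varphi$ to the complexification of this line, with coordinate $\zeta$ centred at $u$. The Poisson inequality on two half-discs gives $\varphi(\zeta)\le-\gamma+C|\operatorname{Im}\zeta|$ for small non-real $\zeta$. The sub-mean inequality then gives $\varphi(u)\le-\gamma$. Boundary points follow because a segment is non-thin at its endpoints [9, Section 3.8]. ∎

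Two consequences will be used. An admissible $\varphi$ satisfies $\varphi\le-\kappa_\rho$ everywhere on $\mathcal U\setminus\mathcal N$. Also, removing a null set from $\mathcal U$ does not change $\inf_{\mathcal U}v_\rho$.

**Proof of Theorem 3: upper bounds.** By (1), it suffices to bound any sequence $h_T=m'_T-m$ with $m_T'\in\mathcal M$ and $I(h_T)\le T^{o(1)}$. Write $m'_T(x)=\tilde f(\tilde\beta^\top x)$.

*Step 1: the index.* Two analytic mean rewards either coincide or tie on a null set. Hence $\{\Delta=0\}$, which has positive measure, contains a ball $O$. The design $\mathbf 1_O$ costs nothing, so $\int_Oh_T^2\le T^{-1+o(1)}$. By (F5),

$$\sup_O\|\nabla h_T\|\le T^{-1/2+o(1)}.$$

The vectors $\nabla f(\beta^\top x)$, $x\in O$, span $\mathbb R^k$. Otherwise, by analyticity, $f$ would be constant along some direction. Since $f$ vanishes at infinity, this would force $f=0$.

Let $\Pi=I_d-\tilde\beta\tilde\beta^\top$. It annihilates $\nabla m'_T$, so $\Pi\beta\,\nabla f(\beta^\top x)=-\Pi\nabla h_T(x)$. Evaluating at $k$ fixed points with independent gradients gives $\|\Pi\beta\|\le T^{-1/2+o(1)}$.

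Take the polar decomposition $\tilde\beta^\top\beta=RP$, with $R$ orthogonal. Then $\|I_k-P\|\le\|I_k-P^2\|=\|\Pi\beta\|^2$, and so

$$\|\beta-\tilde\beta R\|\le2\|\Pi\beta\|\le T^{-1/2+o(1)}.$$

This proves the upper bound for the index. Put $g_T=\tilde f\circ R-f$. Then

$$\|g_T\|_K\le2,\qquad\|h_T-g_T\circ\beta^\top\|_\infty\le T^{-1/2+o(1)},\qquad I(g_T\circ\beta^\top)\le T^{o(1)}.\tag{7}$$

The last bound uses $I(h+h')\le2I(h)+2T\|h'\|_\infty^2$.

*Step 2: the link.* Take any subsequence $T_l\ge2^l$ and points $u_l\to u$ in $\mathcal U$. The functions

$$\varphi_l=\max\Big\{\frac{\log|g_{T_l}|^2}{\log T_l},-2\Big\}$$

are psh on $\mathbb D_\tau$, and are at most $C/\log T_l$ on each smaller tube. Let $\Phi_j$ be the upper regularization of $\sup_{l\ge j}\varphi_l$. The $\Phi_j$ decrease to a psh function $\varphi\le0$. By (F1), $\varphi=\limsup_l\varphi_l$ almost everywhere on $\mathcal U$.

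For $O$ and $\gamma$ as in Lemma 2(a), (7) gives $\int_Og_T^2\le T^{-\gamma+o(1)}$. For $\eta>0$, the subset of $O$ where $g_{T_l}^2>T_l^{-\gamma+\eta}$ thus has measure at most $T_l^{-\eta+o(1)}$. These measures are summable. The Borel–Cantelli lemma, applied to countably many choices of $O,\gamma,\eta$, gives $\varphi\le-\kappa_\rho$ almost everywhere. So $\varphi$ is admissible.

By upper semicontinuity, $\limsup_l\varphi_l(u_l)\le\Phi_j(u)$ for every $j$. Therefore

$$\limsup_l\varphi_l(u_l)\le\varphi(u)\le-v_\rho(u).$$

Every subsequence of horizons and points has a further subsequence of the above form. Taking $u_l$ constant, or a maximizer of $|g_{T_l}|$ on $\mathcal U$, we conclude that

$$|g_T(u)|\le T^{-v_\rho(u)/2+o(1)},\qquad\sup_{\mathcal U}|g_T|\le T^{-\inf_{\mathcal U}v_\rho/2+o(1)}.$$

Since $v_\rho\le1$, (7) gives the remaining upper bounds.

**Proof of Theorem 3: lower bounds.** Fix $\eta>0$. Rotating $\beta$ out of its column space by an angle $T^{-1/2-\eta}$ gives a perturbation with information $O(T^{-2\eta})$. This settles the index.

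If $\tau=\infty$, every admissible function is constant, by Liouville's theorem for psh functions. Since $\kappa_\rho=1$ on an open set, $v_\rho\equiv1$. It then suffices to add $T^{-1/2-\eta}g$ to $f$, for a fixed $g\in\mathcal H_K$ that is positive on $\mathcal U$. Such a $g$ exists because $\widehat K>0$ makes $\mathcal H_K$ dense in $C(\mathcal U)$.

Now let $\tau<\infty$. We turn an admissible function into a perturbation of the link, using (F2) as in Demailly's approximation method [21].

*Step 1: a weight.* Choose a psh $\chi\le0$ on $\mathbb D_\tau$, not identically $-\infty$, that equals $-\infty$ on $\mathcal N$. Almost every $u\in\mathcal U$ has $\chi(u)>-\infty$; fix such a $u$. Take an admissible $\varphi$ with $\varphi(u)\ge-v_\rho(u)-\eta$. Set $\varphi_1=\varphi+\epsilon\chi$, where $\epsilon>0$ satisfies $\epsilon|\chi(u)|\le\eta$.

To each $u'\in\mathcal U$ assign $\gamma=\kappa_\rho(u')+\eta$ if $u'\notin\mathcal N$, and $\gamma=1$ otherwise. By Lemmas 2(b) and 3 and upper semicontinuity, some ball $O$ about $u'$ satisfies

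$$\sup_{q\text{ feasible}}T\,\mathbb E[q\mathbf 1\{U\in O\}]\le CT^\gamma,\qquad\varphi_1\le-\gamma+2\eta\ \text{ on a complex neighbourhood of }\overline O.\tag{8}$$

Cover $\mathcal U$ by finitely many of these balls. For $r<1$, the function $\varphi_2(z)=\varphi_1(u+r(z-u))$ is psh and non-positive on the larger tube $\mathbb D_{\tau/r}$. If $r$ is close to one, it still satisfies the second bound in (8) for all the chosen balls. Also $\varphi_2(u)\ge-v_\rho(u)-2\eta$.

*Step 2: a holomorphic function.* Apply (F2) with the weight $\frac12(\log T)\varphi_2$, and rescale. This gives a holomorphic $G$ on $\mathbb D_{\tau/r}$ with

$$|G(u)|^2=T^{\varphi_2(u)/2},\qquad\int|G|^2\,T^{-\varphi_2/2}\le C.$$

Put $g(z)=G(z)\overline{G(\bar z)}$. It is holomorphic, and equals $|G|^2\ge0$ on $\mathbb R^k$. The sub-mean inequality and (8) give $g^2\le CT^{-\gamma+2\eta}$ on each ball of the cover. Summing over the cover,

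$$I(g\circ\beta^\top)\le CT^{2\eta},\qquad g(u)\ge T^{-v_\rho(u)/2-\eta}.$$

*Step 3: the RKHS norm.* Since $\varphi_2\le0$, we have $\int|G|^2\le C$. Fix $\tau<\tau_1<\tau_2<\tau/r$. By the sub-mean inequality, $G$ is uniformly bounded on $\mathbb D_{\tau_2}$, and so are the $L^2$ norms of its horizontal slices. The same then holds for $g$.

Applying (F3) at finitely many vectors $y$ gives $\int|\widehat g|^2e^{2\tau_1\|\xi\|}d\xi\le C$. By (M3), $1/\widehat K(\xi)\le Ce^{2\tau_1\|\xi\|}$. Hence $\|g\|_K\le C$.

*Step 4: the alternative.* Replace $f$ by $f+T^{-2\eta}g$ and leave everything else unchanged. Since $\|f\|_K<1$, this lies in $\Theta$ for large $T$. Its information is $O(T^{-2\eta})$, so by (1) it is feasible in $\omega_\psi(c_TT,c_TT^\rho)$. It changes the link at $u$ by at least $T^{-v_\rho(u)/2-3\eta}$.

Letting $\eta\downarrow0$ proves the pointwise bound. Choosing $u$ with $v_\rho(u)$ close to $\inf_{\mathcal U}v_\rho$ proves the uniform bound.

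For the average, take a small ball $O$ about such a $u$, inside the interior of $\mathcal U$. Since $g\ge0$, (A1) and (F5) give

$$\mathbb E\,g(U)\ge c\int_Og\ge c'\,g(u)^{1/(1-\eta)}.$$

This yields the same exponent. ∎

**Proof of Corollary 1.** Part (i) was proved above.

Under (A2), Lemma 4 below shows that $\{\Delta=0\}$ is the closure of its interior. The projection of this interior is open and dense in $E$, and $\lambda=0$ on it. The rest of $E$ is definable with empty interior, hence null. Off $E$ we have $\lambda=\infty$. So, almost everywhere, $\kappa_\rho=1$ on $E$ and $\kappa_\rho=\rho$ off $E$.

We prove (iii) first. By Lemma 3 and the two-constants theorem [9, Section 4.3], $v_0$ is at least the harmonic measure of $E$ in the slit strip $\mathbb D_\tau\setminus E$. The negative of this harmonic measure, extended by $-1$ on $E$, is admissible. So equality holds.

The map $z\mapsto\mathsf t(z-u_0)$ sends the upper half-strip to the upper half-plane. The harmonic function then equals one on $[-\mathsf t(\ell),\mathsf t(\ell)]$ and zero outside $(-1,1)$. By symmetry, it has zero normal derivative on the two remaining intervals. The Schwarz–Christoffel map with vertices $\pm\mathsf t(\ell),\pm1$ turns it into an affine function on a rectangle. This gives the stated ratio.

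For (ii), $E$ contains a ball. Restrict an admissible function to the complex line through its centre and $u$. The bound just proved for an interval shows that $v_0(u)$ is bounded below by a positive constant, so $\rho_*>0$.

For $u\in\mathcal U\setminus E$, the function

$$\varphi(z)=-1+e^{-\tau^2}\Big(\big|e^{-\sum_j(z_j-u_j)^2}\big|-e^{-\operatorname{dist}(u,E)^2}\Big)$$

is admissible for $\rho=0$ and exceeds $-1$ at $u$. So $\rho_*<1$.

If $\rho\le\rho_*$, every function admissible for zero is at most $-\rho$ on $\mathcal U$. The two admissible families then coincide, and $v_\rho=v_0$.

If $\rho>\rho_*$, choose $\varphi$ admissible for zero with $\sup_{\mathcal U}\varphi=-\mu>-\rho$. Then

$$-1+\frac{1-\rho}{1-\mu}(\varphi+1)$$

is admissible for $\rho$ and has supremum $-\rho$ on $\mathcal U$. Thus $\inf v_\rho\le\rho$. Lemma 3 gives the reverse inequality. ∎

**Proof of Proposition 2.** The design $q\equiv T^{\rho-1}/2$ and (F5) give the upper bound.

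For the lower bound, let $u=\beta^\top x$. There is $r>0$ such that $\Delta\ge c$ on all fibres over the ball of radius $r$ about $u$. For small $\eta>0$, take

$$g(u')=T^{-\rho/2-\eta}\exp\{-r^{-2}\|u'-u\|^2\log T\}.$$

Then $I(g\circ\beta^\top)\le T^{-2\eta}/c+T^{-1}$. Since $\tau=0$, we have $1/\widehat K(\xi)\le C_\epsilon e^{\epsilon\|\xi\|}$ for every $\epsilon>0$. Hence

$$\|g\|_K^2\le C_\epsilon T^{-2\eta}(\log T)^{-k}\int\exp\Big\{-\frac{r^2\|\xi\|^2}{2\log T}+\epsilon\|\xi\|\Big\}d\xi\le C'_\epsilon\,T^{-2\eta+\epsilon^2/r^2}.$$

This tends to zero for small $\epsilon$. So $f+g$ is feasible for large $T$, and it changes the target by $T^{-\rho/2-\eta}$. ∎

## C Proofs and Auxiliary Results of Section 6

**Proof of Proposition 3.** At round $t$, write $\Delta=\Delta_{a_t}(X_t)$ and $s=s_{a_t,t-1}(X_t)$. The optimal arm is affordable, so its value of $s_{i,t-1}(X_t)$ is at most $s$. By (6), $W_t\le2\sqrt A\,s$. Since the played arm is affordable,

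$$\Delta\le\Delta^-_{a_t}(X_t)+W_t\le Qs^2+W_t.$$

Thus either $\Delta\le2Qs^2$ or $\Delta\le2W_t\le4\sqrt A\,s$. In the second case, $\Delta>\delta$ implies $\Delta\le16As^2/\delta$. Sum over rounds and use (5). ∎

**Lemma 4.** *Under (A2) there are $c,\delta_0>0$ with the following property. If $\Delta_i(x)\le\delta_0$, there is a unit vector $e$ such that, for all $r\in[\Delta_i(x)/c,\,c]$, the ball with centre $x+re$ and radius $cr$ lies in $\{x'\in\mathcal X:\Delta_i(x')=0\}$. If (A1) also holds, then $\mathbb P(0<\Delta_i(X)\le\delta)\le C\delta$ for all $\delta>0$.*

*Proof.* Fix $x_0$ with $\Delta_i(x_0)=0$, and take $e$ from (A2). By continuity, there are $c>0$ and a ball about $x_0$ on which the following hold.

- Every arm that is suboptimal at $x_0$ remains worse than $i$.
- For every other arm $j$ optimal at $x_0$, the derivative of $m_i-m_j$ along each vector $e'$ with $\|e'-e\|\le c$ is at least $c$.
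- If $\|x_0\|=1$, the same derivative bound holds for $1-\|x\|^2$. Otherwise the ball lies inside $\mathcal X$.

For $x\in\mathcal X$ near $x_0$ and small $r$, it follows that $x+re'\in\mathcal X$ and $(m_i-m_j)(x+re')\ge-\Delta_i(x)+cr$. This is the first claim near $x_0$. Finitely many such neighbourhoods cover $\{\Delta_i=0\}$. By compactness they also cover $\{\Delta_i\le\delta_0\}$ for small $\delta_0$.

In each neighbourhood, $0<\Delta_i\le\delta$ implies $|m_i-m_j|\le\delta$ for one of the tied arms $j$. That function has derivative at least $c$ along $e$. Fubini's theorem gives the second claim. ∎

**Proof of Theorem 4.** The complement of the event of Theorem 2 contributes at most $4$ to $\mathbb ER_T$. Part (i) is Proposition 3 with $\delta=4\sqrt{AL\Gamma_T/T}$.

For (ii), write $n=n_T$ and work on that event. Let $t\ge1$ and $m\in\mathcal C_{i,t}$. Let $P$ be a polynomial of degree at most $n$ within $2/T$ of $m-m_i$. Part 2 of Theorem 2, applied to the design $\mathbf 1\{\Delta_i=0\}$, gives

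$$\int_{\{\Delta_i=0\}}P^2\,dx\le CD/t.$$

On a ball of radius $\varrho$, the Markov–Kellogg inequality states that $\sup\|\nabla P\|\le n^2\sup|P|/\varrho$. So $|P|$ is at least half its maximum on a fraction at least $cn^{-2d}$ of the ball. Consequently, $\sup P^2$ is at most $Cn^{2d}$ times the average of $P^2$ over the ball.

Suppose $\Delta_i(x)\le n^{-2}$, with $T$ large. For $r\in[n^{-2}/c,\,c]$, the balls of Lemma 4 have radius at least $n^{-2}$. Hence

$$P(x+re)^2\le Cn^{4d}D/t.$$

The point $r=0$ lies at relative distance $O(n^{-2})$ from this interval. By Chebyshev's growth inequality, extrapolating a polynomial of degree $n$ that far costs a factor at most $\cosh\{n\operatorname{arcosh}(1+Cn^{-2})\}\le C'$. Therefore

$$w_{i,t}(x)\le\zeta_t:=Cn^{2d}\sqrt{D/t}\qquad\text{whenever }\Delta_i(x)\le n^{-2}.$$

Now apply Proposition 3 with $\delta=n^{-2}$. On every round $t\ge2$ counted in its last sum, both the played arm and the optimal arm have gap at most $n^{-2}$. So $W_t\le2\zeta_{t-1}$, and that sum is at most

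$$2+\sum_{t=2}^T\sum_i\Delta_i(X_t)\mathbf 1\{\Delta_i(X_t)\le4\zeta_{t-1}\}.$$

By Lemma 4, its expectation is at most $2+C\sum_{t\le T}\zeta_t^2\le C'n^{4d}D\log T$. Proposition 1 completes the proof. ∎

**Lemma 5 (Transversality is generic).** *Let $g\in\mathcal H_K$ be positive on $\mathcal U$. For any indices and links, the links $f_i+y_ig$ satisfy (A2) for Lebesgue-almost every $y\in\mathbb R^L$.*

*Proof.* Fix an arm $i$ and a set $\mathcal J$ of other arms. Consider the map sending $(x,y)$ to the perturbed differences $(m_i(x)-m_j(x))_{j\in\mathcal J}$. It is a submersion, because its derivative in $(y_j)_{j\in\mathcal J}$ is diagonal and invertible. This holds both for $x$ in the open ball and for $x$ on the sphere.

By the parametric form of Sard's theorem, for almost every $y$, zero is a regular value of each of these finitely many maps of $x$. At every tie, the relevant gradients are then linearly independent, with tangential gradients used on the sphere. So some direction increases all the differences. On the sphere, tilt that direction slightly inward. ∎
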